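\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ft}{\widetilde f}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}

\title{The Mean Integrated Squared Error of SHIDE Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SHIDE is a density estimator that adds bounded noise to the observations, bins the resulting pseudo-data, and squares a natural cubic spline through the square roots of the bin heights. The main theorem of Tenkorang, Ohene-Obeng and Su (2025) is an expansion of its mean integrated squared error (MISE), which yields the rate $n^{-4/5}$. That expansion is false as printed, and its authors have since corrected it for a different, linear, estimator. We give a short, self-contained proof of the correct expansion, and hence of the rate, for both estimators. The proof uses one classical inequality twice, first for the interpolation bias and then to remove the square root. It needs no relation between the bandwidth and the bin width and no positive lower bound on the density. It also gives a risk bound for every sample size.
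\end{abstract}

\section{Introduction}

Kernel density estimation (KDE; \citealp{Rosenblatt,Parzen}) recovers a density with a square-integrable second derivative at the MISE rate $n^{-4/5}$. Little accuracy need be lost when the data are binned \citep{ScottSheather}, or when the estimate is computed on a grid and interpolated \citep{Jones}. Splines were fitted to histograms by \citet{Boneva}, and the risk of such estimators was studied by \citet{Wahba} and \citet{Minnotte}. Smoothing the square roots of bin counts and squaring the result is the root--unroot method of \citet{Brown}.

\citet{TOS25} combine these ingredients with convolution in SHIDE (Simulation and Histogram Interpolation for Density Estimation). Their main result is the MISE expansion in their Theorem~3, from which their Theorem~4 derives the rate $n^{-4/5}$. The expansion cannot be proved as printed; Section~\ref{sec-compare} gives a counterexample. A revision \citep{TOS26} corrects the theory but also changes the estimator. It drops the square root, which destroys linearity, and it replaces the natural spline on a random range by a spline on the whole line. This revision is the closest earlier work. We know of no valid earlier proof of the expansion or the rate for the original estimator.

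In this work we prove the corrected expansion for both estimators from one classical fact: the $L^2$ error of cubic spline interpolation of a function $v$, on a grid of step $\theta$, is at most $\theta^2$ times the distance from $v''$ to the broken lines. Applied to the smoothed density, it shows at once that interpolation adds negligible bias. We then apply it to the square of a cubic spline $S$. Between knots,
\[
(S^2)''''=8S'S'''+6(S'')^2 ,
\]
and $S$ itself does not appear on the right. Squaring therefore nearly commutes with interpolation, however small the bin heights are, and no delta method is needed.

Section~\ref{sec-shide} defines the estimators and states the two spline inequalities. Section~\ref{sec-theory} states the main theorem and compares it with earlier analyses. Section~\ref{sec-band} derives the optimal bandwidth, and Section~\ref{sec-disc} discusses the scope of the results. The proofs are in the Supplement.

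\section{SHIDE}\label{sec-shide}

Fix a bin width $\theta>0$ and a nonrandom origin $b_0$. For $r\in\mathbb{Z}$, put $b_r=b_0+r\theta$ and let bin $r$ be $[b_r-\theta/2,\,b_r+\theta/2)$. We call the $b_r$ \emph{knots} and the intervals $[b_r,b_{r+1}]$ \emph{cells}. For a sequence $a=(a_r)$, write
\[
|a|_q=\Bigl(\theta\sum_r|a_r|^q\Bigr)^{1/q},\qquad
\Delta a_r=a_{r+1}-a_r,\qquad \Delta^2a_r=a_{r+1}-2a_r+a_{r-1}.
\]
For functions, $\|\cdot\|_q$ is the $L^q(\R)$ norm, $R(v)=\|v\|_2^2$, and $H^2=\{v\in L^2:v''\in L^2\}$. Recall that if $v\in H^2$, then $v$ and $v'$ are continuous, lie in $L^2$, and vanish at infinity. The letter $C$ denotes constants that depend at most on the kernel $K$ below.

\subsection{Pseudodata and Convolution}

Let $X_1,\dots,X_n$ be IID with density $f$. Let $K$ be a probability density on $[-1,1]$ with $R(K)<\infty$, and put $K_h=K(\cdot/h)/h$. The pseudo-data are $X'_{ij}=X_i+\varepsilon_{ij}$ for $j=1,\dots,m$, where the $\varepsilon_{ij}$ are IID with density $K_h$ and independent of the data. Their histogram has heights
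\[
p_r=\frac{\#\{(i,j):X'_{ij}\in\text{bin }r\}}{nm\theta}.
\]
Thus $p$ is the average of $n$ independent copies of $\xi$, the density histogram of $X'_{11},\dots,X'_{1m}$.

As in \citet{TOS26}, we regard binning as a second convolution. Let $U_\theta$ be the uniform density on $[-\theta/2,\theta/2]$, and set
\[
J=K_h\star U_\theta,\qquad u=f\star J,\qquad
\delta=\frac1{nm\theta}+\frac1{n(h+\theta)} .
\]
Then $J(b_r-x)$ is the average of $K_h(\cdot-x)$ over bin $r$. Given $X_1=x$, the count $m\theta\xi_r$ is binomial with parameters $m$ and $\theta J(b_r-x)$. Hence $\mu_r:=\E p_r=u(b_r)$, and
\begin{equation}\label{eq-mom}
n\Var p_r\le\frac{\mu_r}{m\theta}+\E J(b_r-X_1)^2,\qquad
\theta\sum_rJ(b_r-x)^2\le\min\Bigl\{\frac{R(K)}h,\frac{\|K\|_1}\theta\Bigr\}.
\end{equation}
The second bound uses Jensen's inequality for its first term and $J\le1/\theta$ for its second. Summing over $r$ gives
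\begin{equation}\label{eq-noise}
\E|p-\mu|_2^2\le\{\|K\|_1+R(K)\}\,\delta .
\end{equation}
Here $\|K\|_1=1$. We display it because the bound will also be applied to a kernel of smaller mass.

\subsection{Histogram Interpolation with Splines}

A $C^2$ cubic spline $S$ with $S(b_r)=a_r$ and $\theta^2S''(b_r)=M_r$ is described by the standard equations \citep{deBoor}
\begin{gather}
S(b_r+t\theta)=a_r+t\,\Delta a_r-\tfrac16t(1-t)\{(2-t)M_r+(1+t)M_{r+1}\},\qquad 0\le t\le1,\label{eq-cell}\\
M_{r-1}+4M_r+M_{r+1}=6\,\Delta^2a_r .\label{eq-tri}
\end{gather}
On the whole line, \eqref{eq-tri} holds for every $r$. For a natural spline it holds at the interior knots, and we take $M_r=0$ for all other $r$. In either case the left side is four times the identity plus an operator of norm at most two. So the system has a unique solution in $\ell^q$, and
\begin{equation}\label{eq-M}
|M|_q\le3\,|\Delta^2a|_q .
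\end{equation}
For $a\in\ell^2$, let $\I a\in H^2$ be the resulting spline on the whole line. By \eqref{eq-cell} and \eqref{eq-M},
\begin{equation}\label{eq-stab}
\|\I a\|_2\le C|a|_2 .
\end{equation}
For a function $v$, we write $\I v$ for the interpolant of its values at the knots.

Put $y_r=\sqrt{p_r}$. Take any run of at least two consecutive bins that contains all the pseudo-data; the run may be random. Let $S$ be the natural cubic spline through the points $(b_r,y_r)$ of this run, continued linearly over the two outer half-bins. The SHIDE estimator of \citet{TOS25} is
\[
\ft=S^2\ \text{ on the run},\qquad \ft=0\ \text{ elsewhere}.
\]
The continuation must stop somewhere for the MISE to be finite. Our proofs are unchanged if it stops anywhere inside the half-bins. The estimator of \citet{TOS26} is $\I p$.

Let $\cL$ be the space of broken lines, that is, continuous $L^2$ functions that are linear on each cell. Distances to $\cL$ are measured in $L^2$.

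\begin{proposition}\label{prop-proj}
For every $v\in H^2$, we have $\|v-\I v\|_2\le\theta^2\dist(v'',\cL)$.
\end{proposition}

This is classical \citep{Holladay,SchultzVarga,deBoor}, and we include its short proof. It has the following deterministic consequence.

\begin{proposition}\label{prop-root}
For every realization of the pseudo-data and of the run,
\[
\|\ft-\I p\|_2\le C\,|\Delta y|_4\,|\Delta^2y|_4 .
\]
\end{proposition}

Proposition~\ref{prop-root} deals with the square root, the natural end conditions and the random range together. Its proof exploits the vanishing of the top derivative in Leibniz's rule, a device known in finite element theory as superapproximation \citep{NitscheSchatz}.

\section{Theoretical Analysis}\label{sec-theory}

\begin{assumption}\label{as-f}
The density $f$ belongs to $H^2$.
\end{assumption}

\begin{assumption}\label{as-K}
The kernel $K$ is a probability density on $[-1,1]$ with mean zero, variance $\sigma_K^2$, and $R(K)<\infty$.
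\end{assumption}

These follow from the assumptions of \citet{TOS25} whenever the constants $R(f'')$ and $R(K)$ in their expansion are finite. In all limits, $f$ and $K$ are fixed, while $m$, $h$, $\theta$ and $b_0$ may vary with $n$ in any way that meets the stated conditions.

\subsection{Asymptotic Properties}

We begin by identifying the regime in which the estimator converges.

\begin{theorem}\label{thm-point}
Let Assumption~\ref{as-K} hold, let $f$ be bounded and continuous, and let $f(x)>0$. Suppose that $n\to\infty$, $h\to0$, $\theta\to0$ and $nm\theta\to\infty$. Then $\ft(x)\to f(x)$ in probability if and only if $n(h+\theta)\to\infty$. If this condition fails, $\MISE(\ft):=\E\|\ft-f\|_2^2$ does not tend to zero either.
\end{theorem}

Theorem~\ref{thm-point} explains the hypothesis $\delta\to0$ in the main theorem, but it is not used in the proof of that theorem.

Two constants enter the variance. The first is $\kappa=R(\I a)$, where $\theta=1$ and $a=(\dots,0,1,0,\dots)$. \citet{TOS26} evaluate it as $(56+3\sqrt3)/70$, a value we do not need. The second is
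\[
R_\tau(K)=\frac1\tau\int_0^\tau\|\I J(\cdot-x)\|_2^2\,dx,\qquad\text{computed with }h=1\text{ and }\theta=\tau .
\]

\begin{theorem}[Main theorem]\label{thm-mise}
Under Assumptions~\ref{as-f} and~\ref{as-K}, both $\ft$ and $\I p$ have the following properties.

\smallskip\noindent{\rm(i)} For all $n$, $m$, $h$ and $\theta$,
\[
\MISE\le C\{(h^4+\theta^4)R(f'')+\delta\}.
\]
{\rm(ii)} If $h\to0$, $\theta\to0$ and $\delta\to0$, then
\begin{equation}\label{eq-main}
\MISE=\frac14\Bigl(\sigma_K^2h^2+\frac{\theta^2}{12}\Bigr)^2R(f'')
+\frac{\kappa}{nm\theta}
+\Bigl(1-\frac1m\Bigr)\frac{R_{\theta/h}(K)}{nh}
+o(h^4+\theta^4+\delta).
\end{equation}
For $\I p$, the condition $\delta\to0$ may be omitted.
\end{theorem}

The first term is the squared bias of the two convolutions. The second comes from single pseudo-observations, and the third from pairs that share a parent. Section~\ref{pf-band} shows that $R_\tau(K)\asymp1/(1+\tau)$, so the remainder is always negligible against the sum of these terms. It also shows that $R_\tau(K)\to R(K)$ as $\tau\to0$.

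\subsection{Comparison with Earlier Analyses}\label{sec-compare}

Theorem~3 of \citet{TOS25} asserts that, if $h,\theta\to0$ and $n,m,nm\theta\to\infty$, then
\begin{equation}\label{eq-printed}
\MISE(\ft)=\frac{\sigma_K^4h^4}4R(f'')+\frac{R(K)}{nmh\theta}+\frac{R(K)}{nh}-\frac{R(f\star K_h)}n
+o\Bigl(h^4+\frac1{nm\theta}+\frac1n\Bigr).
\end{equation}
Take $f$ standard normal, $K$ uniform, $h=n^{-1/5}$, $m=n$ and $\theta=1/n$. By \eqref{eq-main},
\[
n^{4/5}\MISE(\ft)\to\tfrac14\sigma_K^4R(f'')+R(K),
\]
whereas \eqref{eq-printed} gives $2R(K)$ in place of $R(K)$. So \eqref{eq-printed} is false. Its hypotheses also allow $h=\theta=1/n$ and $m=n$, for which $\ft$ is inconsistent by Theorem~\ref{thm-point}. In \eqref{eq-main}, terms of order $1/n$ belong to the remainder. The remainders in \eqref{eq-main} and \eqref{eq-printed} have the same order when $h\asymp n^{-1/5}$ and $\theta=O(h)$.

\citet{TOS26} recognized that the variance, the MISE and the conditions for consistency needed correction. The expansion for $\I p$ is due to them (their Theorem~11), as is the variance identity \eqref{eq-var} that we rederive (their Theorem~6). Their theory is built on an explicit series for the fundamental cardinal spline, with its exponential decay, Lebesgue constant, reproduction of cubics and Gram sequence (their Lemma~3). This description rests on their text through Section~4.1; we have not examined their appendix.

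Our proof of Theorem~\ref{thm-mise} uses none of those facts. For $\I p$, it consists of Proposition~\ref{prop-proj} and Steps~1 and~2 of Section~\ref{pf-mise}, where the interpolation bias takes one line. Proposition~\ref{prop-root} and Steps~3 and~4 carry the result over to the original estimator, which the revision does not treat.

\section{Bandwidth Selection}\label{sec-band}

Balancing the terms of Theorem~\ref{thm-mise} gives the rate claimed by \citet{TOS25}, with the correct constant. Put $R_0(K)=R(K)$.

\begin{theorem}\label{thm-band}
Under Assumptions~\ref{as-f} and~\ref{as-K}, both estimators have the following properties.

\smallskip\noindent{\rm(i)} If $h\asymp n^{-1/5}$, $\theta=O(h)$ and $h=O(m\theta)$, then $\MISE=O(n^{-4/5})$.

\smallskip\noindent{\rm(ii)} Let $h\to0$, $nh\to\infty$ and $h=o(m\theta)$. Suppose that $\theta=\tau h$ with $\tau>0$ fixed, or that $\theta=o(h)$, in which case put $\tau=0$. With $D=(\sigma_K^2+\tau^2/12)^2R(f'')$,
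\[
\MISE\sim\frac{Dh^4}4+\frac{R_\tau(K)}{nh}.
\]
The right side is smallest at $h_{\rm opt}=\{R_\tau(K)/D\}^{1/5}n^{-1/5}$, where it equals $\frac54D^{1/5}R_\tau(K)^{4/5}n^{-4/5}$.
\end{theorem}

The coupling $m\theta\to c\in(0,\infty)$ used by \citet{TOS25} satisfies $h=o(m\theta)$. The factor $1+1/c$ in their Theorem~4 is therefore absent, and for $\tau=0$ the constants are those of KDE. By part~(i), $m=1$ already gives the rate when $\theta\asymp h$.

\section{Discussion}\label{sec-disc}

The square root in SHIDE makes the estimate nonnegative and leaves the MISE unchanged to first order. This holds even for densities with zeros or heavy tails, so the leading constants of the linear estimator apply to the original one as well.

Our results concern additive noise on the real line, with nonrandom bandwidth, bin width and origin. We make no claim about the pointwise variance formula, the boundary behavior under transformations, or the data-driven selectors of \citet{TOS25}. Since Proposition~\ref{prop-root} holds for each realization and any grid, it may be useful when the tuning parameters depend on the data.

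\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop-proj}}

\begin{proof}
If $e$ vanishes at both ends of a cell, then $e'$ vanishes somewhere in it. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq-rolle}
\|e\|_{L^2(\text{cell})}\le\theta^2\|e''\|_{L^2(\text{cell})} .
\end{equation}
Take $e=v-\I v$, which vanishes at every knot. The integral of $e''$ against the hat function at $b_r$ is $\{e(b_{r+1})-2e(b_r)+e(b_{r-1})\}/\theta=0$. Thus $e''\perp\cL$, while $v''-e''=(\I v)''\in\cL$. Hence $\|e''\|_2=\dist(v'',\cL)$. Now square \eqref{eq-rolle} and sum over the cells.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-root}}

\begin{proof}
For given heights, both sides scale as $\theta^{1/2}$. So let $\theta=1$, and let the knots of the run be $1,\dots,B$. Put $\alpha=|\Delta y|_4$ and $\beta=|\Delta^2y|_4\le2\alpha$. By \eqref{eq-M}, $|M|_4\le3\beta$.

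Since $y_r=0$ for $r\le0$, both $y_1=\Delta^2y_0$ and $y_2=\Delta^2y_1+2y_1$ are $O(\beta)$. By \eqref{eq-cell}, so are $S(1)$ and $S'(1)$. Extend $S$ from $[1,B]$ to a compactly supported $C^2$ cubic spline $T$ as follows. Let $T=0$ on $(-\infty,-2]$, and let $T''$ be the broken line with values $0,M_{-1},M_0,0$ at $-2,-1,0,1$, where $M_{-1}$ and $M_0$ are now chosen so that
\[
M_0+M_{-1}=S'(1),\qquad M_0+2M_{-1}=S(1).
\]
These equations say that $T'(1)=S'(1)$ and $T(1)=S(1)$. Do the same to the right of $B$.

On the six new cells, $T$ and its derivatives are $O(\beta)$, and $\ft=O(\beta^2)$. Elsewhere $\ft=T^2$. Also $T(r)^2=p_r$ except at four knots, where the difference is $O(\beta^2)$. By \eqref{eq-stab},
\[
\|\ft-T^2\|_2+\|\I(T^2)-\I p\|_2\le C\beta^2 .
\]
Next apply Proposition~\ref{prop-proj} to $T^2$, and apply \eqref{eq-rolle} to the difference between $(T^2)''$ and its broken-line interpolant. Since $T''''=0$ inside each cell,
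\[
\|T^2-\I(T^2)\|_2\le\dist\bigl((T^2)'',\cL\bigr)\le\|8T'T'''+6(T'')^2\|_2\le C\alpha\beta .
\]
The last step is H\"older's inequality, because \eqref{eq-cell} gives $\|T'\|_4\le C\alpha$ and $\|T''\|_4+\|T'''\|_4\le C\beta$. Adding the two bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-point}}

\begin{proof}
Number the bins so that $x$ lies in bin $0$. Taking absolute values in \eqref{eq-tri} and summing with weights $2^{-|r|}$ gives $(4-\frac52)\sum2^{-|r|}|M_r|\le6\sum2^{-|r|}|\Delta^2y_r|$. So if bin $0$ is in the run, \eqref{eq-cell} shows that, for every constant $a$,
\begin{equation}\label{eq-local}
|S(x)-a|\le C\sum_r2^{-|r|}|y_r-a| .
\end{equation}

Suppose that $n(h+\theta)\to\infty$, so that $\delta\to0$, and take $a=\sqrt{f(x)}$. For fixed $r$ we have $\mu_r\to f(x)$. Since $R(J)\le C/(h+\theta)$, \eqref{eq-mom} gives $\Var p_r\le C\|f\|_\infty\delta\to0$. Hence $\E|y_r-a|\le\{\E|p_r-f(x)|\}^{1/2}$ tends to zero, and it never exceeds $(2\|f\|_\infty)^{1/2}$. The right side of \eqref{eq-local} therefore tends to zero in mean. Bins $-1$, $0$ and $1$ are occupied with probability tending to one, so $\ft(x)\to f(x)$ in probability.

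Suppose instead that $n(h+\theta)$ is bounded along a subsequence. Fix an integer $N\ge1$, and let $\Omega$ be the event that no $X_i$ lies within $N(h+\theta)$ of $x$. For large $n$ in the subsequence, $\Pr(\Omega)\ge\{1-2N(h+\theta)\|f\|_\infty\}^n$ is bounded away from zero. Given $\Omega$, we have $y_r=0$ for $|r|<N$, and the $X_i$ are IID with density at most $2\|f\|_\infty$, so that $\E(p_r\mid\Omega)\le2\|f\|_\infty$. Taking $a=0$ in \eqref{eq-local} gives
\[
\E\bigl\{\ft(x)^{1/2}\mid\Omega\bigr\}\le C\,2^{-N}\|f\|_\infty^{1/2}.
\]
If $N$ is large enough, Markov's inequality shows that $\Pr\{\ft(x)\le f(x)/2\}\ge\Pr(\Omega)/2$. Thus $\ft(x)$ is inconsistent. This holds along the same subsequence at every $x$ with $f(x)>0$, so Fatou's lemma gives the claim about the MISE.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-mise}}\label{pf-mise}

\begin{proof}
\emph{Step 1: the bias of $\I p$.} The mean of $\I p$ is $\I u$. The density $J$ has mean zero and variance $s^2=\sigma_K^2h^2+\theta^2/12$, and Taylor's formula gives
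\[
u-f=\int t^2J(t)\int_0^1(1-\lambda)f''(\cdot-\lambda t)\,d\lambda\,dt .
\]
Hence $\|u-f\|_2\le\frac12s^2\|f''\|_2$. Since translation is continuous in $L^2$, also $\|u-f-\frac12s^2f''\|_2=o(s^2)$ as $h,\theta\to0$. By Proposition~\ref{prop-proj},
\[
\|\I u-u\|_2\le\theta^2\dist(f''\star J,\cL).
\]
The distance is at most $\|f''\|_2$. It tends to zero, because $f''\star J\to f''$ in $L^2$ and broken lines approximate any $L^2$ function as $\theta\to0$. So $\|\I u-f\|_2^2$ is at most $Cs^4R(f'')$, and it equals $\frac14s^4R(f'')+o(s^4)$.

\medskip\noindent
\emph{Step 2: the variance of $\I p$.} By \eqref{eq-stab} and \eqref{eq-noise}, $\E\|\I p-\I u\|_2^2\le C\delta$. For the constants, note that $\I\xi$ is an average of $m$ splines, one for each $X'_{1j}$. Each has squared norm $\kappa/\theta$. Given $X_1=x$, they are independent with mean $\I J(\cdot-x)$. Writing $\psi(x)=\|\I J(\cdot-x)\|_2^2$ and expanding the square, we get
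\begin{equation}\label{eq-var}
n\,\E\|\I p-\I u\|_2^2=\frac\kappa{m\theta}+\Bigl(1-\frac1m\Bigr)\int\psi f-\|\I u\|_2^2 .
\end{equation}
The last term is $O(1)=o(n\delta)$. The function $\psi$ has period $\theta$, and $\psi\le C/(h+\theta)$ by \eqref{eq-stab} and \eqref{eq-mom}. Replacing $f$ by its average on each bin changes $f$ by $o(1)$ in $L^1$. Therefore
\[
\int\psi f=\frac1\theta\int_0^\theta\psi+o(n\delta)=\frac{R_{\theta/h}(K)}h+o(n\delta),
\]
where the second equality is a change of scale. This proves (i) and (ii) for $\I p$.

\medskip\noindent
\emph{Step 3: the bound for $\ft$.} We use the regularity of square roots due to \citet{LionsVillani}, and prove the case we need. For $0\le v\in H^2$ and $\eta>0$, integration by parts gives
\[
\int\frac{(v')^4}{(v+\eta)^2}=3\int\frac{(v')^2}{v+\eta}\,v'' .
\]
By the Cauchy--Schwarz inequality, the left side is at most $9R(v'')$. Note that $v'=0$ wherever $v=0$, and let $\eta\downarrow0$. It follows that $\sqrt v$ is locally absolutely continuous, with derivative $v'/(2\sqrt v)$ on $\{v>0\}$ and $0$ elsewhere, and that $\|(\sqrt v)'\|_4^4\le\frac9{16}R(v'')$.

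Put $w=\sqrt u$ and $z_r=\sqrt{p_r}-\sqrt{\mu_r}$, so that $y_r=w(b_r)+z_r$. H\"older's inequality on each cell gives
\begin{equation}\label{eq-split}
|\Delta y|_4\le\theta\|w'\|_4+2|z|_4,\qquad
|\Delta^2y|_4\le\theta\|w'-w'(\cdot-\theta)\|_4+4|z|_4 .
\end{equation}
Here $\|w'\|_4^4\le R(u'')\le R(f'')$. Since $z_r^4\le(p_r-\mu_r)^2$, \eqref{eq-noise} gives $\E|z|_4^4\le C\delta$. By Proposition~\ref{prop-root},
\begin{equation}\label{eq-gap}
\E\|\ft-\I p\|_2^2\le C\bigl(\E|\Delta y|_4^4\;\E|\Delta^2y|_4^4\bigr)^{1/2}\le C\{\theta^4R(f'')+\delta\}.
\end{equation}
This proves (i) for $\ft$.

\medskip\noindent
\emph{Step 4: the expansion for $\ft$.} Let $h,\theta,\delta\to0$ and put $g=\sqrt f$. It suffices to show that
\[
\text{(a)}\quad w'\to g'\ \text{ in }L^4,\qquad\qquad\text{(b)}\quad\E|z|_4^4=o(\delta).
\]
Indeed, \eqref{eq-split} and the continuity of translation in $L^4$ then give $\E|\Delta^2y|_4^4=o(\theta^4+\delta)$. So the left side of \eqref{eq-gap} is $o(\theta^4+\delta)$, and the triangle inequality transfers \eqref{eq-main} from $\I p$ to $\ft$.

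For (a), the identity $u'=2(gg')\star J$ and the Cauchy--Schwarz inequality give $(w')^2\le(g')^2\star J$. The right side converges in $L^2$ to $(g')^2$. This proves convergence on $\{f=0\}$, where $g'=0$. On $\{f>0\}$ we have $w'\to g'$ pointwise, because $u\to f$ and $u'\to f'$ pointwise. Dominated convergence applies there, with the $L^1$-convergent dominating functions $8\{(g')^2\star J\}^2+8(g')^4$.

For (b), first let $K$ be bounded, so that $J\le C/(h+\theta)$. A binomial variable with mean $\lambda$ has $k$th moment at most $\lambda(2+\lambda)^{k-1}$ for $k=2,4$. Hence $\E\xi_r^k\le C\mu_r(n\delta)^{k-1}$, and averaging $n$ independent copies gives
\[
\E(p_r-\mu_r)^2\le C\mu_r\delta,\qquad \E(p_r-\mu_r)^4\le C(\mu_r^2\delta^2+\mu_r\delta^3).
\]
Use $z_r^4\le(p_r-\mu_r)^2$ if $\mu_r\le\delta$, and $z_r^4\le(p_r-\mu_r)^4/\mu_r^2$ otherwise. In both cases $\E z_r^4\le C\delta\min(\mu_r,\delta)$. Splitting the sum at $|b_r|=\delta^{-1/2}$, we obtain (b) from
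\[
\theta\sum_r\min(\mu_r,\delta)\le(2\delta^{-1/2}+\theta)\delta+\Pr\bigl(|X_1|>\delta^{-1/2}-h-\theta\bigr)\to0 .
\]
If $K$ is unbounded, write $p=p^{(1)}+p^{(2)}$, where $p^{(1)}$ counts the pseudo-observations with $K(\varepsilon_{ij}/h)\le A$. Each part has the same binomial structure as $p$, with the kernels $K^{(1)}=K\mathbf 1_{\{K\le A\}}$ and $K^{(2)}=K-K^{(1)}$. Define $z^{(1)}$ and $z^{(2)}$ accordingly. The triangle inequality in $\R^2$ gives $|z_r|\le|z_r^{(1)}|+|z_r^{(2)}|$. The argument just given shows that $\E|z^{(1)}|_4^4=o(\delta)$ for fixed $A$, and \eqref{eq-noise} gives $\E|z^{(2)}|_4^4\le\{\|K^{(2)}\|_1+R(K^{(2)})\}\delta$. Letting $A\to\infty$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-band}}\label{pf-band}

\begin{proof}
We first verify the two properties of $R_\tau(K)$ stated after Theorem~\ref{thm-mise}. By \eqref{eq-stab} and Jensen's inequality, the maps $v\mapsto\I(v\star U_\theta)$ are uniformly bounded on $L^2$. By Proposition~\ref{prop-proj}, $\I(v\star U_\theta)\to v$ as $\theta\to0$ for each $v\in H^2$, uniformly in the origin of the grid. Since $H^2$ is dense in $L^2$, the same holds for $v=K$. Hence $R_\tau(K)\to R(K)$ as $\tau\to0$.

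At most $2h/\theta+2$ of the numbers $J(b_r-x)$ are nonzero, and they sum to $1/\theta$. So $\theta\sum_rJ(b_r-x)^2\ge1/(2h+2\theta)$. Also $|a|_2\le C\|\I a\|_2$, because all norms on cubic polynomials are equivalent. Together with Step~2 above, this gives $\psi\asymp1/(h+\theta)$, and hence $R_\tau(K)\asymp1/(1+\tau)$.

In part (i) we have $\delta=O(1/(nh))$, and Theorem~\ref{thm-mise}(i) applies. In part (ii) we have $m\to\infty$, $1/(nm\theta)=o(1/(nh))$ and $\delta=O(1/(nh))\to0$. So \eqref{eq-main} reduces to the stated equivalent, and differentiating in $h$ gives its minimum.
\end{proof}

\end{document}
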